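# On Free Secrecy and the Value of the Eavesdropper's Echo in Binary Beampointing Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the binary beampointing (BBP) channel with $K$ directions, at most $B$ active beams per slot, blocks of $L$ slots, and noiseless echoes from a receiver and an eavesdropper. Li, Chen, Li and Caire bounded its secrecy capacity by the ordinary capacity, and proposed a scheme that ignores the eavesdropper's echo. We show how far both can be improved. For $K\to\infty$, $B=K^{\alpha+o(1)}$ and $L$ of order $K\log K$, we locate to within 2% the block length at which their bound stops being exact. For fixed $B$ it lies, to first order, between $(e-2)K\log K$ and $(\sqrt3-1)K\log K$. For $\alpha<1$ and $L\sim K\log K$, ignoring the echo costs between $0.19$ and $0.29$ times $\log(K/B)$ bits per block. If the leakage must be exactly zero, the long-block capacity is exactly $(\log K)/L$ without the echo, while with it the capacity tends to $1-1/K$.

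## I. Introduction

Millimeter-wave links rely on narrow beams, so a base station (BS) must find its user before it can transmit at full rate. In joint communication and sensing (JCAS), the search is guided by echoes and itself carries data. This creates a security problem, since a sweeping beam may reach an eavesdropper before it reaches the user.

The BBP channel of Li and Caire [2] is a simple model of this search. Li, Chen, Li and Caire [1] added an eavesdropper whose echo also returns to the BS. They bounded the secrecy capacity $C_s$ by the ordinary capacity $C$, and observed that their own scheme never uses the second echo. We ask up to which block length secrecy is free, meaning $C_s=C$, and what the unused echo is worth.

In the wiretap channel [3], [4], feedback can supply a secret key, as shown by Ahlswede and Cai [5]. This was extended to generalized feedback in [6] and to secure JCAS in [7]. The bounds of [7] meet for degraded and reversely degraded channels, but not in general. We also borrow two other ideas. Repeating an undelivered symbol saves key on erasure channels [8]. With delayed channel knowledge, one can resend what the eavesdropper overheard, and prove converses from the statistical equivalence of the two receivers [9].

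*Contributions.* (i) We prove an outer bound that accounts for the information leaked by the time at which the sweep hits the eavesdropper. (ii) We give a scheme that reduces this leak by reusing the search order across blocks. Together, these results bracket the end of free secrecy within 2% for large $K$. (iii) We show that near $L=K\log K$ the eavesdropper's echo is worth order $\log(K/B)$ bits per block when $K/B$ grows as a power of $K$. (iv) Under zero leakage and without that echo, we show that the capacity equals the sensing capacity in four regimes, and is always within $3\log\lceil\log K\rceil+5$ bits per block of it.

*Organization.* Section II gives the model and three lemmas. Section III contains the bounds, Section IV evaluates them, and Section V concludes.

*Notations.* Logarithms have base 2, and $[x]^+=\max\{x,0\}$. We put
$$k=\lceil\log K\rceil,\qquad q=B/K,\qquad b=\log(K/B),\qquad \beta=\log(b+2).$$
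All constants in $O(\cdot)$ are absolute.

## II. System Model

Let $K\ge2$, $1\le B\le K$ and $L\ge1$ be integers. In block $i$, the receiver and the eavesdropper lie in directions $S_i,T_i$, all independent and uniform on $\mathbb Z_K$. The BS sends a binary $K\times L$ matrix $X_i$, one column per slot. Each column has at most $B$ ones, and a direction with a one is *lit*.

The outputs $Y_i$ and $Z_i$ are rows $S_i$ and $T_i$ of $X_i$. The receiver observes $O_i=(S_i,Y_i)$ and the eavesdropper observes $E_i=(T_i,Z_i)$. After each slot, both output bits are echoed to the BS.

### A. Definitions

A code sends a uniform message $W$ over $\ell$ blocks. As in the code definition of [1], each column may depend on $W$, local randomness and all earlier echoes, including those of earlier blocks. A *strategy* is a deterministic rule that chooses the columns of one block from the echoes of that block. A code or strategy is *blind* if it ignores the eavesdropper's echo.

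**Definition 1.** $C_s$ is the supremum of rates, in bits per slot, achievable with vanishing error probability and $I(W;E^\ell)=o(\ell)$. $C_0$ is defined in the same way with $I(W;E^\ell)=0$. For blind codes we write $C_s^\circ$ and $C_0^\circ$.

The secrecy penalties per block and the *key surplus* are
$$D=L(C-C_s),\qquad D^\circ=L(C-C_s^\circ),\qquad \Delta=\log K-LC/K .$$
The surplus compares the key obtained by locating the receiver with the data lost when $S=T$.

### B. Capacity Results

Let $J=\max\{0,\lceil K/B\rceil-2\}$. Let $\sigma$ take each value in $\{1,\dots,J\}$ with probability $q$, and the value $J+1$ with probability $1-Jq\le 2q$.

**Lemma 1** ([2]; see [1, Thm. 1])**.** $LC$ is the maximum of $H(Y|S)$ over random strategies. For $L\ge J$,
$$LC=H(\sigma)+L-\mathbb E\min\{\sigma,J\}.\tag{1}$$

Non-blind strategies do not raise this maximum, since the BS could simulate $T$ itself. Note that $H(\sigma)\ge b-1$ and $L-J\le LC\le L$.

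**Lemma 2** ([6, Thm. 1])**.** For any random rule $U$ that operates $n$ consecutive blocks,
$$nLC_s\ \ge\ I(U;O^n)-\big[I(U,Y^n;E^n)-H(Y^n|U)\big]^+ .\tag{2}$$
If the rule is blind, the same holds for $C_s^\circ$.

This is the bound $R_{KG_1}$ of [6], with $n$ blocks as one channel use. The auxiliaries called $Q,T$ there are constant, and the one called $V$ is $Y^n$.

**Lemma 3.** Let $d=D$. For each $\delta>0$ there are variables $Q,V$ and a random strategy $U$, jointly independent of $(S,T)$ and with $Q$ a function of $V$, such that
$$H(Y|V,S)\le d+\delta,\tag{3}$$
$$H(Y|Q,S,T,Z)\ge LC-\log K-d-\delta,\tag{4}$$
$$I(V,Y;Z|Q,T)\le\log K+d+\delta.\tag{5}$$
The same holds for $d=D^\circ$ with $U$ blind.

*Proof.* Take reliable, secret codes with $H(W)=\ell(LC-d)+o(\ell)$. Put $Q_i=(O^{i-1},E^{i-1})$ and $V_i=(W,Q_i)$, and let $U_i$ be the strategy used in block $i$. By Lemma 1 and Fano's inequality,
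$$H(O^\ell|W)=H(O^\ell)-I(W;O^\ell)\le\ell(\log K+d)+o(\ell).$$
The chain rule, reliability and secrecy give
$$\sum_i\big(\log K+H(Y_i|V_i,S_i)\big)\le H(O^\ell|W),$$
$$H(W)-o(\ell)\le H(O^\ell|E^\ell)\le\sum_i\big(\log K+H(Y_i|Q_i,S_i,E_i)\big),$$
$$\sum_i I(V_i,Y_i;Z_i|Q_i,T_i)\le I(W,O^\ell;E^\ell)\le H(O^\ell|W)+o(\ell).$$
Choose $i$ uniformly at random and include it in $Q$ and $V$. ∎

Since $Y=Z$ when $S=T$, (4) implies
$$C_s\le 1-1/K+(\log K)/L.\tag{6}$$
The inner bound stated in [1, Thm. 2] tends to 1 as $L\to\infty$, because its subtracted terms have a bounded sum. By (6) it cannot hold for long blocks, and we do not use it.

## III. Main Results

### A. Outer Bound

**Theorem 1.** For all $K,B,L$ and every $v\in[0,1]$,
$$(1+2v)D^\circ+(1+v)\Delta\ \ge\ (v-v^2/2)\,b-O(\beta).\tag{7}$$
Moreover, even when both echoes are used,
$$C_s=C\quad\Longrightarrow\quad\Delta\ge(2-\sqrt3)\,b-O(\beta).\tag{8}$$

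The detection time carries about $b$ bits per block, and each such bit has a cost. It may be noise, which wastes rate. It may be known to the eavesdropper already. Otherwise it is new, and the sweep leaks new bits whenever it reaches her first.

*Proof.* We treat two cases together: blind codes with $d=D^\circ$, and general codes with $d=D=0$. Put $a=\Delta+d$. We show that
$$(1+v)a+vd\ge(v-v^2/2)b-O(\beta).\tag{9}$$
This is (7) in the first case, and gives (8) with $v=\sqrt3-1$ in the second. We apply Lemma 3 with $K,B,L$ fixed and omit terms that vanish with $\delta$.

*Step 1: removing the dependence on $T$.* Let $Y^*$ be the output that $U$ produces when both nodes lie in direction $S$. In the blind case $Y^*=Y$.

In the other case, (3) gives a function $f$ with $\Pr[Y\ne f(V,S)]\le\delta$. The event $T=S$ is independent of $(V,U,S)$, so $\Pr[Y^*\ne f(V,S)]\le K\delta$. Hence $\Pr[Y\ne Y^*]\to0$, and Fano's inequality lets us exchange $Y$ and $Y^*$ in entropies.

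In both cases, therefore, $H(Y^*|V,S)\le d$. The event $S=T$ contributes nothing to (4), so
$$(1-1/K)\,H(Y^*|Q,S)\ge(1-1/K)LC-a.$$
Lemma 1 gives $H(Y^*|Q,S)\le LC$, and thus $a\ge0$.

Now (9) is immediate if $b<2$ or $a\ge b-1$. The latter holds whenever $L\le J$, since then $LC\le K$. So assume $b\ge2$, $a<b-1$ and $L>J$. Then $a+1\le K$, and
$$H(Y^*|Q,S)\ge LC-a-1.\tag{10}$$

*Step 2: the detection time.* Run $U$ with both echoes always zero. Let $\pi(s)$ be the first slot in which direction $s$ is lit, or $L$ if it is never lit. Put $\mu=\mathbb E\pi(S)$.

The word $Y^*$ determines $\pi(S)$. Given $\pi(S)=j$, it takes at most $2^{L-j+1}$ values. By (1) and (10),
$$H(\pi(S)|Q,S)\ge H(\sigma)+\big(\mu-\mathbb E\min\{\sigma,J\}\big)-a-2.\tag{11}$$
The cost constraint gives $\Pr[\pi(S)\le j]\le jq$ for $j<L$, so the bracket is nonnegative. Therefore
$$H(\pi(S)|Q,S)\ge b-a-3.\tag{12}$$
A positive integer variable with mean $\mu$ has entropy at most $\log(e\mu)\le\mu/2+2$. As $a<H(\sigma)$, (11) also gives $\mu\le2J+8\le4/q$.

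*Step 3: three constraints.* Let $g=\lceil b\rceil$. Rank the directions by $\pi$, breaking ties by index. Class $i\in\{1,\dots,g\}$ consists of the ranks in $(\lfloor(i-1)K/g\rfloor,\lfloor iK/g\rfloor]$. It contains a fraction $\omega_i\in[1/(2g),2/g]$ of the directions.

Let $G_S,G_T$ be the classes of $S,T$, and put
$$p_i=\Pr[G_S>i],\quad f_i=H(\pi(S)|Q,S,G_S=i),\quad r_i=H(\pi(S)|V,S,G_S=i).$$
Given $G_S=i$, the mean of $\pi(S)$ is at most $\mu/\omega_i\le8g/q$. Hence
$$0\le r_i\le f_i\le b',\qquad b':=b+\log(8eg).$$
From $H(Y^*|V,S)\le d$, and from (12) with $H(G_S)\le\log g$, we get
$$\sum_i\omega_ir_i\le d,\qquad\sum_i\omega_i(b'-f_i)\le a+O(\beta).\tag{13}$$

Next define $A=0$ if $S=T$, $A=i$ if $G_T=i<G_S$, and $A=-1$ otherwise. Conditioning on $A$ raises the left side of (5) by at most $\log(g+2)$. We bound the contributions of the values of $A$ from below.

- The event $A=0$ has probability $1/K$, and on it $Z=Y=Y^*$. By (10) it contributes at least $LC/K-1$.
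- The event $A=i\ge1$ has probability $\omega_ip_i$. On it, both echoes are zero before slot $\pi(T)$, so $Z$ determines $\pi(T)$. The class sizes are fixed, so $G_S$ is independent of $(V,U,T)$. Thus $(V,U,T)$ given $A=i$ has the law of $(V,U,S)$ given $G_S=i$. The contribution is at least $\omega_ip_i(f_i-r_i)$.

Consequently, (5) gives
$$\sum_i\omega_ip_i(f_i-r_i)\le a+O(\beta).\tag{14}$$

*Step 4: combining.* The numbers $r_i$, $f_i-r_i$ and $b'-f_i$ are nonnegative and sum to $b'\ge b$. Add $v$ times both inequalities of (13) to (14):
$$(1+v)a+vd+O(\beta)\ge b\sum_i\omega_i\min\{p_i,v\}.$$
The sum is a Riemann sum of mesh at most $2/g$ for $\int_0^1\min\{p,v\}\,dp=v-v^2/2$. Since $2b/g\le2$, (9) follows. ∎

### B. Inner Bounds

**Theorem 2.** If $L\ge J+k$, then
$$D\le D^\circ\le\big[(3-e)\,b+O(\beta)-\Delta\big]^+ .$$

*Proof.* If $b\ge3$, put $g=\lceil b\rceil$, $m=\lfloor J/g\rfloor\ge1$ and $\omega=mq$. Then
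$$\log m\le b,\qquad 1-(g+2)q\le g\omega\le1.\tag{15}$$
If $b<3$, put $g=m=0$, so that the list below is empty.

Algorithm 1 sweeps and then halves, as in [1], [2]. The new element is a list of symbols that sets the order of the sweep. A fresh symbol enters at the end of the sweep, which rarely reaches the eavesdropper. It moves forward as it becomes more likely that she has already seen it.

---
**Algorithm 1: JCAS with a reused search order**

*Initialization.* Draw a list $\lambda_1,\dots,\lambda_g$ of independent uniform entries in $\mathbb Z_m$.

*In each block:*

1. Draw $\theta$ uniformly from $\{0,\dots,K-1\}$. Represent the directions by the integers $\theta,\dots,\theta+K-1$. The first $g$ runs of $mB$ integers are *groups* $1,\dots,g$.
2. Place each integer $s$ of group $i$ in *sector* $(i-1)m+1+((s+\lambda_i)\bmod m)$. Divide the remaining integers, in order, into *tail sectors* $gm+1,\dots,J$ of size $B$ and a tail sector $J+1$ of size $K-JB$.
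3. Light sectors $1,2,\dots$, one per slot, until the receiver echoes a one or $J$ slots have passed. Its sector is now known and becomes the candidate set.
4. In each remaining slot, split the candidate set by a fixed rule into two parts whose sizes differ by at most one. One part may be empty. Light the part chosen by a fair coin, and keep the part consistent with the receiver's echo.
5. If the receiver was in group $i$, delete $\lambda_i$, move the later entries forward, and append a fresh uniform entry.
---

Sectors $1,\dots,J$ have size $B$ and the last has size at most $2B$, so the cost constraint holds. Let $U$ collect all random draws for $n$ blocks. The rule is blind, and we evaluate (2).

*Rate and key.* The only entry that affects the receiver's output is deleted at once. By induction, each block starts with a uniform list independent of the receiver's past.

Given that past and $S$, the offset $\theta$ selects the receiver's group or tail sector with probability proportional to its size. The list entry makes the sector uniform within a group. So the sector has the law of $\sigma$, and the bits of step 4 are uniform. Also, $k$ halvings identify $S$. Hence
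$$I(U;O^n)=H(Y^n|S^n)=nLC,\qquad H(Y^n|U)=n\log K.\tag{16}$$

*Leakage.* As $(U,Y^n)$ is independent of $T^n$, we have $I(U,Y^n;E^n)\le H(Z^n|T^n)$. Given $T^n$, the following data for each block determine $Z^n$.

(a) The group or tail sector of each node, whether $T$ is represented by $T$ or $T+K$, the order (or equality) of the two sectors, and whether $S=T$. This takes $O(\beta)$ bits. It also determines how the list entries move.

(b) The entry $\lambda_i$, if the eavesdropper is in group $i$, her sector is lit in step 3, and this entry has not been given before.

(c) If the nodes share a sector and $S\ne T$, her bits in step 4 until she leaves the candidate set. Given a common sector, the probability that $S\ne T$ and she remains after $t$ halvings is at most $2^{-t}$. So this takes $O(1)$ bits on average.

(d) If $S=T$, all bits of step 4. By (1), this takes at most $LC/K$ bits on average.

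It remains to count the entries in (b). Call the entry at position $i$ *exposed* in a block if $T$ is in group $i$ and $S$ is not in an earlier group. Every entry in (b) has been exposed.

In each block, independently of the past, the entry at position $i$

- is exposed with probability $\omega(1-(i-1)\omega)$;
- is deleted without exposure with probability $\omega(1-\omega)$;
- moves to position $i-1$ with probability $(i-1)\omega$.

Otherwise it stays in place. Let $x_i$ be the probability that it is never exposed if the algorithm runs forever. Then
$$(i+1-i\omega)\,x_i=1-\omega+(i-1)x_{i-1}.\tag{17}$$

The function $\varphi(t)=(e^t-1-t)/t^2=\sum_{j\ge0}t^j/(j+2)!$ is increasing and convex on $[0,1]$. It satisfies $t\varphi'+(2-t)\varphi=1$. At $t=i\omega$, therefore,
$$(i+1-t)\varphi(t)-(i-1)\varphi(t-\omega)\le(2-t)\varphi(t)+t\varphi'(t)=1.$$
Induction in (17) gives $x_i\ge(1-\omega)\varphi(i\omega)$. By (15) and $\varphi(1)=e-2$, we obtain $x_g\ge e-2-O(1/b)$.

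Each block appends at most one entry. The expected number of exposed entries is thus at most $g+n(1-x_g)$, and each costs at most $b$ bits. Hence
$$H(Z^n|T^n)\le n\big(LC/K+(3-e)b+O(\beta)\big)+gb.$$
Insert this and (16) into (2), and let $n\to\infty$. ∎

If the order is redrawn in every block, as in [1], the same count gives $1/2$ in place of $3-e\approx0.282$. To measure the value of the echo, we next use it to resend what the eavesdropper overheard, following the idea of [9].

**Theorem 3.** If $L\ge K(b/2+2)$, then $D\le[-\Delta]^++O(\beta)$.

*Proof.* For $b<3$ this follows from Theorem 2. Otherwise, partition $\mathbb Z_m$ into parts whose sizes are the powers of two in the binary expansion of $m$. An entry then consists of a part index, of $O(\beta)$ bits, and a conditionally uniform string of at most $b$ bits. Change Algorithm 1 in three ways.

- Redraw the whole list in each block.
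- If $T$ is in group $i$ and $S$ is in a later group or a tail sector, append the string of $\lambda_i$ to a buffer. The echoes reveal this event.
- After $k$ halvings, the echoes reveal whether $S=T$. If so, take the receiver's remaining bits from the buffer, using fresh coins once it is empty.

Each buffered bit is used at most once and affects nothing else in $Y^n$. So we still have $H(Y^n|S^n)=nLC$. Also $H(Y^n|U)\ge n\log K$, since $(U,Y^n)$ determines $S^n$.

The data (a), together with $(U,S^n)$, determine $Y^n$. Hence $H(Y^n|U,S^n)=nO(\beta)$, which gives
$$I(U;O^n)\ge nLC-nO(\beta),\qquad I(U,Y^n;E^n)\le H(Z^n|T^n)+nO(\beta).$$

Per block, the buffer receives at most $b/2$ bits on average. Its mean service is at least $(L-J-k)/K>b/2$ bits. The arrival and service pairs are i.i.d. across blocks, so its expected final length is $o(n)$.

To describe $Z^n$ given $T^n$, give (a), (c), (d), the part indices of the buffered entries, and the final buffer. Also give the entry of any group that contains both nodes, at mean cost $g\omega^2b\le1$ per block. Every other bit she overheard already appears in (d). Thus
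$$H(Z^n|T^n)\le n(LC/K+O(\beta))+o(n),$$
and (2) completes the proof. ∎

**Corollary 1.** Let $K\to\infty$ with $B=K^{\alpha+o(1)}$ and $L=(\rho+o(1))K\log K$, where $\alpha\in[0,1]$ and $\rho>0$ are fixed.

1. If $\rho<1-(3-e)(1-\alpha)$, then $C_s=C_s^\circ=C$ for all large $K$.
2. If $\rho>1-(2-\sqrt3)(1-\alpha)$, then $C_s<C$ for all large $K$.
3. If $\rho=1$ and $\alpha<1$, then
$$\frac{3-\sqrt5}{4}-o(1)\le\frac{L(C_s-C_s^\circ)}{\log(K/B)}\le3-e+o(1).$$

*Proof.* We have $\Delta=(1-\rho+o(1))\log K$, $b=(1-\alpha+o(1))\log K$ and $\beta=o(\log K)$. Parts 1 and 2 follow from Theorem 2 and (8). In part 3, Theorem 3 gives $D=o(b)$. Theorem 2 bounds $D^\circ$ from above, and (7) with $v=(\sqrt5-1)/2$ bounds it from below. ∎

### C. Zero Leakage

Let $\Gamma$ be the maximum of $H(Y)=I(S;Y)$ over blind deterministic strategies. This is the most that the BS can learn about $S$ in a block, called the sensing capacity as in [10]. Clearly $\Gamma\le\min\{L,\log K\}$.

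Put $L_1=k\lceil K/B\rceil$. There is an admissible $K\times L_1$ matrix with distinct rows: write the directions in binary, and split each digit column into $\lceil K/B\rceil$ columns of weight at most $B$.

**Theorem 4.** For all $K,B,L$,
$$\Gamma-3\log k-5\ \le\ LC_0^\circ\ \le\ \Gamma .$$
The upper bound is attained if $L=1$, $B=1$, $B\ge\lfloor K/2\rfloor$ or $L\ge L_1$. For $L>L_1$,
$$C_0^\circ=\frac{\log K}{L},\qquad\text{whereas}\qquad C_0\ge\Big(1-\frac1K\Big)\frac{L-L_1-1}{L}.\tag{18}$$

*Proof. Converse.* Consider a blind code with $M$ messages and error probability $\epsilon$. Given the message and the local randomness, the receiver's output is a function $y(s)$ of its direction sequence $s$.

Suppose the eavesdropper's sequence $t$ satisfies $y(t)=y(s)$. The BS then transmits exactly as it would to a receiver at $t$, so she observes $y(t)$. Let her apply the receiver's decoder.

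Let $2^{-\iota}$ be the fraction of sequences $s$ with $y(s)=y(T^\ell)$. Let $\mathcal G$ be the event that the decoder is correct on $(T^\ell,y(T^\ell))$. Then $\Pr[\mathcal G]=1-\epsilon$. Also, $\mathbb E\iota$ is the entropy of $Y^\ell$ given the message and local randomness, so it is at most $\ell\Gamma$. By Jensen's inequality she succeeds with probability at least
$$\mathbb E[2^{-\iota}1_{\mathcal G}]\ge(1-\epsilon)\,2^{-\ell\Gamma/(1-\epsilon)}.$$
Under zero leakage this is at most $1/M$. Hence $LC_0^\circ\le\Gamma$.

*Achievability.* We claim that $LC_0^\circ\ge H(Y|X)$ for every blind deterministic strategy. Use its $K$ cyclic rotations as input letters. A uniform letter conveys $H(Y)$ bits, so reliable $n$-block codes exist at any rate $R<H(Y|X)$ per block.

Let $\tilde X$ be the transmitted matrix with the rotation undone. For every codeword, $(Y^n,\tilde X^n)$ is i.i.d. with the law of $(Y,X)$. Privacy amplification [11] gives a hash of $Y^n$ of $\lfloor nR\rfloor$ bits that is uniform and independent of $\tilde X^n$, up to vanishing total variation. By maximal coupling, the BS can form a key that has both properties *exactly* and equals the hash with probability tending to one.

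Send a dummy codeword in the first round of $n$ blocks. In each later round, encode a message part padded with the previous round's key. The pairs (key, $\tilde X^n$) are independent across rounds and independent of $W$. So the ciphertexts and the unrotated matrices are jointly independent of $W$, and they determine the channel input. The leakage is therefore zero. Let $n$, and then the number of rounds, grow to prove the claim.

*Equality cases.* It suffices that a fixed matrix attains $\Gamma$. This is clear for $L=1$ and for $L\ge L_1$. For $B=1$, at least $K-L$ directions give the all-zero output, so lighting distinct directions is optimal. For $B\ge\lfloor K/2\rfloor$, spread the rows as evenly as possible over $\{0,1\}^L$, and complement any column of weight above $K/2$.

*The general gap.* Suppose first that $L\le k^3$, and take an optimal strategy. After the first echoed one, at most $B$ candidates remain. Continue with the fixed matrix that gives each candidate its original output and lights nothing else. Then $Y$ is unchanged and $X$ takes at most $L+1$ values. So $H(Y|X)\ge\Gamma-\log(k^3+1)$.

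Now suppose $k^3<L<L_1$, so that $1/q>k^2$. Put $\tau=\lceil1/(qk^2)\rceil\le2/(qk^2)$ and $\chi=\min\{1,qL\}$. Every strategy has $\Pr[Y\ne0]\le\chi$, so $\Gamma\le1+\chi\log K$.

Divide the directions into at most $k^2$ batches of size $\tau B$, the last possibly smaller. Sweep them in turn, using $\tau$ slots each. After the receiver's batch, spend $k\tau$ slots on a fixed matrix that separates that batch, and then stay silent. This identifies $S$ within the block with probability at least $\chi-2(k+1)/k^2$. Hence $H(Y)\ge\chi\log K-4$. As $X$ takes at most $k^2$ values, $H(Y|X)\ge\Gamma-5-2\log k$.

*With the echo.* Locate both nodes by a fixed matrix in $L_1$ slots. If $S\ne T$, send a one followed by the next $L-L_1-1$ message bits, in direction $S$ only. Otherwise stay silent. The eavesdropper always sees her fixed row followed by zeros, so nothing leaks. The law of large numbers gives (18). ∎

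## IV. Numerical Examples

Table I evaluates Corollary 1, with intervals rounded outward. Its entries are limits as $K\to\infty$. We have not optimized the $O(\beta)$ terms, so they are not estimates for small arrays.

**Table I.** Here $\rho=L/(K\log K)$, and the echo gain is $L(C_s-C_s^\circ)/\log K$ at $\rho=1$.

| $B$ | $C_s=C$ for $\rho$ below | $C_s<C$ for $\rho$ above | Echo gain |
|---|---|---|---|
| fixed | 0.718 | 0.733 | 0.190 to 0.282 |
| $K^{1/2}$ | 0.859 | 0.867 | 0.095 to 0.141 |
| $K^{3/4}$ | 0.929 | 0.934 | 0.047 to 0.071 |

Theorem 4 applies directly to the array size $K=32$ used in [1]. For $B=16$ it gives $C_0^\circ=\min\{1,5/L\}$ exactly. At $L=100$, the zero-leakage capacity is $0.05$ without the echo and at least $0.86$ with it. At $L=1000$, the values are $0.005$ and at least $0.958$, against the upper bound $0.974$ from (6).

For $L=1$, the same example gives $C_s=1$, whereas [1] states that $C_s=0$. The argument there equates the two receivers' information about $W$. Feedback across blocks breaks this symmetry, because the pad comes from the legitimate receiver's outputs alone.

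## V. Conclusion

For large arrays and block lengths of order $K\log K$, we located within 2% the point at which the outer bound of [1] stops being exact. The eavesdropper's echo can move that point by at most this margin. Nevertheless, when $K/B$ grows as a power of $K$, the echo strictly increases the secrecy capacity near $L=K\log K$. Under zero leakage, it increases the capacity by a factor that grows linearly in $L$. We have not closed the gap between the constants $2-\sqrt3$ and $3-e$.
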